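\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tor}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[2]{\langle #1,#2\rangle}
\newcommand{\hF}{\widehat F}
\newcommand{\uth}{\underline\theta}

\title{Exact High-Confidence Regret of Lipschitz Bandits\\ and a Phase Transition in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of the minimax regret of Lipschitz bandits on $[0,1]^d$ is classical, and the standard lower bound hides a single peak in a constant function.
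We determine the minimax cumulative regret at confidence $1-\delta$, including its leading constant, in every dimension.
Whenever $\delta\to0$ and $\log(1/\delta)=o(T)$, it equals
\[
(w_d+o(1))\Bigl(\tfrac{(d+1)(d+2)}{V_d}\,L^d\sigma^2\log\tfrac1\delta\Bigr)^{1/(d+2)}T^{(d+1)/(d+2)}.
\]
Here $L$ is the Euclidean Lipschitz constant, $\sigma$ is the noise level, $V_d$ is the volume of the unit ball, and $w_d$ is the value of a deterministic geometric problem.
We prove that $w_d=1$ for $d\le3$ and that $1<w_d<1.04$ for $d\ge4$.
A constant background has value $1$ in every dimension, so the classical hard instance is least favorable exactly when $d\le3$. From dimension four on, a peak is better hidden in a periodic ripple.
The upper bound is approached by a policy that solves a bounded number of linear programs.
\end{abstract}

\begin{table}[t]
\centering\small
\caption{Regret bounds for fixed $d,L,\sigma$ and large $T$, in units of $(L^d\sigma^2)^{1/(d+2)}T^{(d+1)/(d+2)}$. The last four rows hold under Assumption~\ref{ass:conf}, up to a factor $1+o(1)$.}
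\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Bound & Criterion & Value & Source\\
\midrule
Upper & expectation & $O_d(1)$ & \citet{bsy,ozaki}\\
Lower & expectation & $1/16$ & \citet{ozaki}\\
Upper & probability $1-\delta$ & $O_d\bigl((\log(T/\delta))^{1/(d+2)}\bigr)$ & \citet{ozaki}\\
\midrule
Exact, $d=1$ & probability $1-\delta$ & $(3\log\frac1\delta)^{1/3}$ & Theorem~\ref{thm:main}\\
Exact, $d=2$ & probability $1-\delta$ & $(\frac{12}\pi\log\frac1\delta)^{1/4}$ & Theorem~\ref{thm:main}\\
Exact, $d=3$ & probability $1-\delta$ & $(\frac{15}\pi\log\frac1\delta)^{1/5}$ & Theorem~\ref{thm:main}\\
Exact, $d\ge4$ & probability $1-\delta$ & $w_d\bigl(\frac{(d+1)(d+2)}{V_d}\log\frac1\delta\bigr)^{1/(d+2)}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

In a Lipschitz bandit, a policy queries an unknown $L$-Lipschitz function on $[0,1]^d$ for $T$ rounds, receives noisy values, and pays the optimality gap of each query.
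The worst-case regret grows like $T^{(d+1)/(d+2)}$ \citep{kleinberg,auer,bsy}, and smaller bounds hold when few points are nearly optimal \citep{hoo,ksu,potfer}.
Recently, \citet{ozaki} studied the problem through the upper envelope of \citet{piyavskii} and \citet{shubert}.
Their main tool is a packing inequality for neighborhoods whose sizes are proportional to the gaps.
Their policy shares observations between nearby points, and its high-probability bound is within a logarithmic factor of their lower bound.

This paper asks how small a high-probability regret guarantee can be when observations are shared in the best possible way, and which functions are then the hardest.
Bounds on the order cannot answer either question, since even a policy that treats grid points as unrelated arms has the optimal order in expectation.
For nonparametric regression in the supremum norm, exact constants go back to \citet{korostelev} and \citet{donoho}.
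For Lipschitz bandits, \citet{magureanu} found the exact asymptotic regret on a fixed instance with finitely many arms.
We know of no published exact minimax constant for the noisy problem on a continuum.

There are three obstacles.
First, a policy that looks for a hidden peak pays for the background on which it searches. That background can vary on the scale of the peak, so a constant background need not be the worst one.
Second, a high peak creates regret faster than a low one and must be excluded sooner. The order of the queries therefore matters, and not only their final distribution.
Third, a union bound over locations replaces $\log(1/\delta)$ by $\log(T/\delta)$, which changes the constant or even the rate.

We separate the geometry from the statistics.
The geometric problem asks for nested sampling measures that exclude successively lower peaks at small cost.
For $d\le3$ we solve it by duality and a packing inequality for overlapping balls of unequal radii.
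For $d\ge4$ we use a zero of the Fourier transform of the squared cone to construct a harder background.
We then show that the bandit problem has asymptotically the same value as the geometric one. The results are the following.
\begin{itemize}
\item The geometric problem has value $w_d=1$ for $d\le3$, attained by a constant background. For $d\ge4$ the constant background still has value $1$, but $1<w_d<1.04$ (Theorem~\ref{thm:geom}).
\item In every dimension, the minimax $(1-\delta)$-quantile of the regret is asymptotic to $w_d$ times an explicit expression (Theorem~\ref{thm:main}). The failure probability may vanish arbitrarily slowly or almost exponentially fast.
\item An explicit policy approaches this value under conditionally sub-Gaussian noise, with computation polynomial in $T$ for fixed dimension and accuracy (Theorem~\ref{thm:upper}). The matching lower bound needs only Gaussian noise (Proposition~\ref{prop:lower}).
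\end{itemize}
Section~\ref{sec:setting} fixes the model, Section~\ref{sec:det} treats the geometric problem, and Section~\ref{sec:noisy} treats the bandit problem.
Table~\ref{tab} compares the bounds. Appendix~\ref{app:existing} credits the ideas taken from earlier work, and Appendices~\ref{app:det} and~\ref{app:noisy} contain the proofs.

\section{Problem Setting}\label{sec:setting}

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\norm{\cdot}$ for the Euclidean norm. Let $V_d$ be the volume of the unit ball, and put
\[
c_d=\int_{\R^d}(1-\norm x)_+^2\,dx=\frac{2V_d}{(d+1)(d+2)}.
\]
Let $\mathrm{Lip}_L$ be the class of $L$-Lipschitz functions $f:[0,1]^d\to[0,1]$.
In round $t\in[T]$, a possibly randomized policy chooses $x_t$ and observes $Y_t=f(x_t)+\eta_t$.
The history after round $t$, together with the internal randomness, generates $\mathcal F_t$.
The cumulative regret is $R_T=\sum_{t=1}^T(\max f-f(x_t))$.

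\begin{assumption}[Noise]\label{ass:noise}
For all $t$ and $\lambda\in\R$, $\E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$.
\end{assumption}

The policy knows $d,L,\sigma,T$ and the failure probability $\delta$. The \emph{minimax regret quantile} $Q_T(\delta)$ is the infimum of all $r$ for which some policy has $\Prob(R_T>r)\le\delta$ for every $f\in\mathrm{Lip}_L$ and every noise satisfying Assumption~\ref{ass:noise}.

\begin{assumption}[High confidence]\label{ass:conf}
The parameters $d\ge1$ and $L,\sigma>0$ are fixed. As $T\to\infty$, the quantity $\ell=\log(1/\delta)$ satisfies $\ell\to\infty$ and $\ell/T\to0$.
\end{assumption}

The natural unit of regret per round is
\[
\eps_T=\Bigl(\frac{2L^d\sigma^2\ell}{c_dT}\Bigr)^{1/(d+2)}.
\]
Under Gaussian noise and $T$ uniform queries, a cone of slope $L$ and height $\eps_T$ has Kullback--Leibler divergence $\ell$ from the zero function.
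We measure rewards in units of $\eps_T$ and distances in units of $\eps_T/L$. The domain becomes $D=[0,N]^d$, the noise level becomes $s$, and the number of rounds per unit volume becomes $\tau$, where
\begin{equation}\label{eq:units}
N=L/\eps_T,\qquad s=\sigma/\eps_T,\qquad \tau=T/N^d,\qquad c_d\tau=2s^2\ell .
\end{equation}
Under Assumption~\ref{ass:conf}, $N\to\infty$.

\section{The Deterministic Problem}\label{sec:det}

This section defines $w_d$ and shows where the constant background stops being least favorable.

\subsection{Certificates and Schedules}

A \emph{background} is a $1$-Lipschitz function $F:\R^d\to\R$ together with a full-rank lattice $\Gamma$ of periods. We write $F^\star=\max F$ and $\Tor=\R^d/\Gamma$, and $v_\Gamma$ for the volume of $\Tor$.
A \emph{design} is a locally finite, $\Gamma$-periodic, nonnegative measure $n$ on $\R^d$.
For periodic $\varphi$, let $\avg\varphi n=v_\Gamma^{-1}\int_\Tor\varphi\,dn$. The \emph{density} of $n$ is $\avg1n$.

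The least change to $F$ that creates a peak of height $\theta>F^\star$ at $z$, and keeps the function $1$-Lipschitz, is the addition of
\[
h_{z,\theta}(x)=\bigl(\theta-F(x)-\norm{x-z}\bigr)_+ .
\]
We say that $n$ \emph{certifies the level} $\theta$ if
\[
I_n(z,\theta):=\frac1{c_d}\int_{\R^d}h_{z,\theta}^2\,dn\ge1\qquad\text{for all }z\in\R^d .
\]
By \eqref{eq:units}, this says that queries allocated according to $\tau n$ give divergence at least $\ell$ against every such peak.

A \emph{schedule} consists of a final level $\uth>F^\star$ and designs $(n_\theta)_{\theta\ge\uth}$ such that
\begin{enumerate}
\item[(i)] $n_\theta$ certifies $\theta$;
\item[(ii)] $n_\theta\le n_{\theta'}$ whenever $\theta\ge\theta'$;
\item[(iii)] $n_{\uth}$ has density at least $1$.
\end{enumerate}
Condition (ii) says that queries cannot be taken back, and (iii) says that the whole horizon is used.
The \emph{cost} of the schedule is $\sup_{\theta\ge\uth}\avg{\theta-F}{n_\theta}$. It measures the largest regret incurred against a peak before that peak is excluded.
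Let $\Phi(F)$ be the infimum of the costs of all schedules, and define
\[
w_d=\sup_{\text{backgrounds }F}\Phi(F).
\]

The constant background has $\Phi(0)=1$ in every dimension.
Indeed, $n_\theta=\theta^{-(d+2)}dx$ for $\theta\ge1$ is a schedule of cost $1$.
Conversely, let the final design have density $\rho\ge1$. Averaging its certificate over $z$ gives $\rho\uth^{d+2}\ge1$, and hence $\rho\uth\ge1$.

\subsection{The Least Favorable Background}

\begin{theorem}\label{thm:geom}
If $d\le3$, then $w_d=1$. If $d\ge4$, then
\[
1<w_d\le\Bigl[\tfrac12\bigl(1+\tfrac1{d+1}\bigr)^{d+1}\Bigr]^{1/(d+2)}<1.04,
\]
and $\Phi(F)>1$ for a background of the form $F(x)=-\alpha(\cos\xi_1\!\cdot x+\cos\xi_2\!\cdot x)$.
\end{theorem}
See Appendix~\ref{app:det} for the proof.

\medskip\noindent\textbf{Proof sketch.}
In the dual problem, the adversary chooses a random location and height for the peak. For $d\le3$, we respond by sampling from the law of the location, restricted to heights below a suitable cutoff.
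The information collected is then an overlap energy of balls whose diameters are the gaps. The Brunn--Minkowski and Cauchy--Schwarz inequalities show that equal balls, spread uniformly, minimize this energy (Lemma~\ref{lem:pack}).

For $d\ge4$, the Fourier transform of $(1-\norm x)_+^2$ has a simple zero. Varying the design at that frequency does not affect the certificate to first order, whereas a ripple of amplitude $\alpha$ in the background does.
No design cancels this first-order effect, and the gain from favoring the crests of the ripple is only $O(\alpha^2)$.

\section{The Noisy Case}\label{sec:noisy}

We now show that $w_d$ is the minimax constant of the bandit problem.

\subsection{Level Descent}

The policy, which we call Level Descent, learns the background roughly, computes a schedule for it, and excludes one level after another.
The estimate may be wrong at a small fraction of the points. The policy therefore checks each level against an upper confidence envelope and tests separately the few points where the check fails.
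The envelope has to be valid only at the best grid point, so no union bound over locations is needed.

Fix an accuracy $\zeta\in(0,1/10]$, and let $T$ be large. To query $y\in D$, the policy queries $y/N$ and multiplies the observation by $(1-\zeta)/\eps_T$.
Partition $D$ into $K=\lceil N\sqrt d/(2\zeta)\rceil^d$ congruent cubic cells, and let $\mathcal G$ be the set of their centers. Every point of a cell is within $\zeta$ of its center. Define the constants
\[
M=\max\{1,c_d(\sqrt d/\zeta)^d/\zeta\},\qquad J=\lceil17M/\zeta\rceil,\qquad C_1=(1+2(J+1)\sqrt d/\zeta)^d .
\]
Grid points $x,a$ are \emph{neighbors}, written $x\sim a$, if $\norm{x-a}\le J+1$. Each point has at most $C_1$ neighbors, itself included. Put
\[
A=\frac{\zeta T}K,\quad A'=\frac{s^2\ell}\zeta,\quad k_{\rm s}=\Bigl\lfloor\frac A{7M}\Bigr\rfloor,\quad k_{\rm p}=\Bigl\lceil\frac A{9M+J+1}\Bigr\rceil,\quad q=\Bigl\lceil\frac{\zeta K}{JC_1M}\Bigr\rceil .
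\]

The first two stages of Algorithm~\ref{alg} produce sets $S^\circ\subseteq S\subseteq S^+$, a fitted function $\hF$, a number $b$, and levels $\theta_1>\dots>\theta_J$.
A \emph{plan} is the finite analogue of a schedule. It consists of $j_0\in[J]$ and numbers $0\le n_1(x)\le\dots\le n_{j_0}(x)\le c_d/\zeta^2$, for $x\in S^+$, such that
\begin{equation}\label{eq:plan}
\sum_{x\sim a}n_j(x)\bigl(\theta_j+3\zeta-\hF(x)-\norm{x-a}\bigr)_+^2\ge c_d\qquad(a\in S^\circ,\ j\le j_0).
\end{equation}
With $g_j(x)=(\theta_j-2\zeta-\hF(x))_+$, its \emph{value} is
\begin{equation}\label{eq:value}
\max_{j\le j_0}\Bigl\{\sum_xn_j(x)g_j(x)+\mathbf 1\{j=j_0\}\Bigl(N^d-\sum_xn_j(x)\Bigr)_+(\theta_j-2\zeta-b)_+\Bigr\}.
\end{equation}
Given counts $k_j(x)$ and sample means $\bar Y_j(x)$, the upper confidence envelope is
\begin{equation}\label{eq:env}
U_j(a)=\sup\Bigl\{\theta:\sum_{x\sim a}k_j(x)\bigl(\theta-\bar Y_j(x)-\norm{x-a}\bigr)_+^2<(1-\zeta)c_d\tau\Bigr\}.
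\end{equation}
Here and below, terms with a zero count are omitted. As the threshold tends to zero, \eqref{eq:env} becomes the Piyavskii--Shubert envelope of the neighboring sample means.

\begin{algorithm}[t]
\caption{Level Descent (halted after $T$ queries; ties are broken by a fixed measurable rule)}\label{alg}
\begin{enumerate}
\item \textbf{Screening.} Let $\Sigma_{a,k}$ be the sum of the first $k$ observations at $a\in\mathcal G$. After $n$ queries at $a$, its index is $\min_{1\le k\le n}(\Sigma_{a,k}+A)/k$, which is $+\infty$ if $n=0$. For $T_1=K+\lceil\zeta T/M\rceil$ rounds, query a point of largest index. Let $u$ be the largest index at the end, and put $\theta_j=u+4M-j\zeta$. Let $S$ be the set of points queried more than $k_{\rm s}$ times, and $S^+$ the set of their neighbors.
\item \textbf{Fitting.} Query each point of $S^+$ another $k_{\rm p}$ times. Let $\hF:S^+\to\R$ be a $(1-\zeta)$-Lipschitz function at least $\ell_1$ distance from these new sample means. Let $\mathcal B$ consist of the $q$ points with largest $\hF$ (all of $S^+$ if $|S^+|<q$), and put $b=\min_{\mathcal B}\hF$. Let $S^\circ$ be the set of $a\in S$ that have no neighbor in $\mathcal B$, lie farther than $J$ from the boundary of $D$, and satisfy $\hF(a)\ge u-13M$.
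\item \textbf{Planning.} Compute a plan of least value. If $S^\circ$ is empty or no plan exists, take $j_0=J$ and $n_j\equiv0$ instead.
\item \textbf{Descent.} For $j=1,\dots,j_0$:
\begin{enumerate}
\item Make \emph{design queries} until their total number at each $x\in S^+$ is $k_j(x)=\lceil\tau n_j(x)\rceil$. Let $\bar Y_j(x)$ be their mean.
\item \emph{Test} each $a\in S$ with $U_j(a)>\theta_j+4\zeta$: query $a$ until the sum of (observation $-\ \theta_j$) over this test is at most $-A'$.
\end{enumerate}
\item \textbf{Exploitation.} Cycle through $\mathcal B$.
\end{enumerate}
\end{algorithm}

The fit is a linear program, and so is the minimization of \eqref{eq:value} for each $j_0$. The policy thus solves at most $J+1$ linear programs, each of size polynomial in $K=o(T)$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:conf} hold and fix $\zeta\in(0,1/10]$. For all sufficiently large $T$, Algorithm~\ref{alg} satisfies
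\[
\Prob\bigl(R_T>(w_d+16\zeta)T\eps_T\bigr)\le\delta
\]
for every $f\in\mathrm{Lip}_L$ and every noise satisfying Assumption~\ref{ass:noise}.
\end{theorem}
See Appendix~\ref{app:upper} for the proof.

\medskip\noindent\textbf{Proof sketch.}
In rescaled units, screening and fitting cost $O(\zeta T)$. They are accurate on average over the grid, because errors at a positive fraction of the points have probability much smaller than $\delta$.
Reflecting $\hF$ across the faces of $D$ gives a background, and a schedule for it gives a plan of value at most $(w_d+\zeta)N^d$.
The descent cannot go far below the true maximum, since the test of the best point would never end. The regret of the design queries is therefore controlled by the value of the plan.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass:conf} hold, and let the noise be i.i.d.\ $N(0,\sigma^2)$. Fix a background $F$ and $0<r<\Phi(F)$. For all sufficiently large $T$ and every policy, some $f\in\mathrm{Lip}_L$ has $\Prob(R_T>rT\eps_T)>\delta$. It can be taken of the form $f(x)=\frac12+\eps_T(F+h)(Nx)$, with $h=0$ or $h=h_{z,\theta}$.
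\end{proposition}
See Appendix~\ref{app:lower} for the proof.

\medskip\noindent\textbf{Proof sketch.}
Run the policy on the background. For each $\theta$, stop it when its regret against the level $\theta$ slightly exceeds $rT$. The resulting occupation measures are nested and cost less than $\Phi(F)$, so one of them fails to certify its level. A peak at that level is then missed with probability greater than $\delta$.

\medskip
Letting $\zeta\downarrow0$ and taking the supremum over $F$ gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:conf},
\[
Q_T(\delta)=(w_d+o(1))\Bigl(\frac{(d+1)(d+2)}{V_d}\,L^d\sigma^2\log\frac1\delta\Bigr)^{1/(d+2)}T^{(d+1)/(d+2)},
\]
where $w_d=1$ for $d\le3$ and $1<w_d<1.04$ for $d\ge4$.
\end{theorem}

\begin{corollary}
For fixed $d,L,\sigma$, we have $\lim_{\delta\downarrow0}\limsup_{T\to\infty}|Q_T(\delta)/(T\eps_T)-w_d|=0$. In particular, $Q_T(\delta)=O(T^{(d+1)/(d+2)})$ for each fixed $\delta\in(0,1)$.
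\end{corollary}
Indeed, if the first claim failed, a diagonal choice of $(T,\delta)$ would contradict Theorem~\ref{thm:main}. The second follows because $Q_T$ is nonincreasing in $\delta$.

\section{Conclusion}

At high confidence, the minimax regret of Lipschitz bandits is asymptotically the cost of a nested family of certificates on the worst periodic background.
In dimensions one, two and three, a constant background is the worst and the regret has a closed form. In every higher dimension that closed form is too small, by less than four percent.

We have not found the numerical value of $w_d$ or the extremal background for $d\ge4$. The proof gives no explicit lower bound on $w_d-1$, which may be very small.
The constant for expected regret is also not determined here, nor is it shown whether querying a maximizer of the envelope in every round can attain $w_d$.

\section{Discussion}

\citet{singh} claimed a lower bound on the expected regret that contains the factor $(\log T)^{1/(d+2)}$. \citet{ozaki} located an error in its proof and showed that discretization with a minimax finite-armed policy avoids the factor.
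\citet[Theorem~3]{paquier} state a lower bound with the same factor for the expected optimization error. We have not examined their proof, but the case of Lipschitz functions conflicts with the same upper bound, since a uniformly chosen query point has expected error $\E[R_T]/T$.

Theorem~\ref{thm:main} shows when the factor is present. The logarithm in the minimax quantile is $\log(1/\delta)$, with no contribution from the number of possible locations. The rate with $(\log T)^{1/(d+2)}$ is correct when $\delta$ is polynomially small.
In particular, the high-probability bound of \citet[Theorem~4.3]{ozaki} has the optimal order at $\delta=T^{-2}$, and it does not when $\log(1/\delta)=o(\log T)$.

Our statements are asymptotic. The horizon needed in Theorem~\ref{thm:upper} grows quickly with $d$ and $1/\zeta$, and we do not propose Algorithm~\ref{alg} with these constants for practical use.

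\appendix

\section{Details of Existing Methods}\label{app:existing}

\paragraph{Certificates and lower bounds.}
The condition $I_n\ge1$ is an information constraint of the kind introduced by \citet{graves}. Its Lipschitz form is due to \citet{magureanu}, and the envelope \eqref{eq:env} is a local Gaussian version of their CKL-UCB index.
The single-level form of our geometric problem is close to the constrained decision-estimation coefficient of \citet{fgh}.
Lower bounds that stop a policy on a reference model and discretize its reward appear in \citet{glasgow}. \citet{cai} prove lower bounds with a factor depending on $\log(1/\delta)$ for kernel bandits.

\paragraph{Upper bounds.}
\citet{hassidim} obtain a sharp constant in best-arm identification by re-examining a small set of arms at negligible cost, as our tests do.
The design behind the bound $w_d<1.04$ is inverse-gap weighting \citep{abe}.

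\paragraph{Geometry.}
The positive definiteness of $(1-\norm x)_+^2$ for $d\le3$ is due to \citet{askey}, and representations such as \eqref{eq:hat} are studied by \citet{gneiting}.
Positive definite kernels are a standard tool for packing bounds \citep{cohn}. In physics, a sign change in the Fourier transform of a bounded potential is a criterion for clustering \citep{likos}.
Lemma~\ref{lem:pack} can be viewed as a counterpart, for overlapping balls, of the packing inequality of \citet{ozaki}.

\section{Proofs for the Deterministic Analysis}\label{app:det}

\subsection{The Upper Bound in Every Dimension}

\begin{lemma}\label{lem:convert}
Let $F$ be a background and $\lambda,p>0$. Suppose that $(n_\theta)_{\theta>F^\star+\lambda}$ is nonincreasing in $\theta$, that $n_\theta$ certifies $\theta$, and that $\avg{\theta-\lambda-F}{n_\theta}\le p$. Then $\Phi(F)\le\lambda+p$.
\end{lemma}
\begin{proof}
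Fix $\zeta>0$ and put $t_k=F^\star+\lambda+k\zeta$ for $k\ge1$. The density of $n_{t_k}$ is at most $p/(k\zeta)$. Let $k$ be the first index for which the density is at most $1$, and take $\uth=t_k$. For $\theta>t_k$ we have $\avg{\theta-F}{n_\theta}\le\lambda+p$.

It remains to enlarge $n_{t_k}$ to a design $n$ of density $1$. If $k=1$, add mass at a maximizer of $F$ and its translates. If $k>1$, take a convex combination of $n_{t_k}$ and $n_{t_{k-1}}$, so that $n\le n_{t_{k-1}}$. In both cases $\avg{t_k-F}n\le\lambda+p+\zeta$.
\end{proof}

Choose $\lambda$ with $\lambda^{d+2}=\frac{d+1}{2(d+2)}$. Put $p=\lambda/(d+1)$ and $n_\theta(dx)=p\,dx/(\theta-\lambda-F(x))$. The arithmetic--geometric mean inequality gives
\[
h_{z,\theta}(x)^2\ge4(\theta-\lambda-F(x))(\lambda-\norm{x-z})_+ .
\]
Since $\int(\lambda-\norm x)_+dx=V_d\lambda^{d+1}/(d+1)$, we get $I_{n_\theta}(z,\theta)\ge2(d+2)p\lambda^{d+1}=1$. By Lemma~\ref{lem:convert},
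\[
w_d^{d+2}\le(\lambda+p)^{d+2}=\tfrac12\bigl(1+\tfrac1{d+1}\bigr)^{d+1}.
\]
The right side is below $1.25<1.04^6$ for $d=4$, below $1.27<1.04^7$ for $d=5$, and below $e/2<1.04^8$ for $d\ge6$.

\subsection{Proof of Theorem~\ref{thm:geom} for $d\le3$}

\begin{lemma}\label{lem:pack}
Let $d\le3$. Let $(X,G)$ and $(X',G')$ be independent and identically distributed, with $X$ in a fundamental domain of $\Gamma$ and $G$ positive and bounded. Then
\begin{equation}\label{eq:pack}
\frac{v_\Gamma}{c_d}\,\E\sum_{\gamma\in\Gamma}\Bigl(\frac{G+G'}2-\norm{X-X'+\gamma}\Bigr)_+^2\ge(\E G)^{d+2}.
\end{equation}
\end{lemma}
\begin{proof}
Both sides are homogeneous of degree $d+2$ under a common dilation of $\Gamma$, $X$ and $G$. We may therefore assume $\E G=1$.

Let $\Omega(a,a';r)$ be the volume of the intersection of two balls of diameters $a,a'$ whose centers are at distance $r$. For $0<r<t$, the derivative $-\partial_r\Omega(t,t;r)$ equals $1$, $\sqrt{t^2-r^2}$ and $\frac\pi4(t^2-r^2)$ for $d=1,2,3$ respectively. Define measures on $(0,1]$ by
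\[
\mu_1=2\,dt,\qquad \mu_2=\frac4\pi\frac{dt}{t\sqrt{1-t^2}},\qquad \mu_3=\frac4\pi\Bigl(\frac{dt}{t^2}+\text{unit mass at }1\Bigr).
\]
In each case $\int_{(r,1]}-\partial_r\Omega(t,t;r)\,\mu_d(dt)=2(1-r)$. For $d=2$ this uses
\[
\int_r^1\frac{t\,dt}{\sqrt{(1-t^2)(t^2-r^2)}}=\frac\pi2,\qquad\int_r^1\frac{dt}{t\sqrt{(1-t^2)(t^2-r^2)}}=\frac\pi{2r}.
\]
Integrating first in $r$ and then over $\R^d$ gives
\begin{equation}\label{eq:hat}
(1-r)_+^2=\int\Omega(t,t;r)\,\mu_d(dt),\qquad c_d=\int\bigl(V_d(t/2)^d\bigr)^2\mu_d(dt).
\end{equation}

Next we pass to unequal diameters. Exchanging the two diameters produces a congruent intersection. The Minkowski average of these two intersections lies in the intersection of the balls of diameter $\bar a=(a+a')/2$. The Brunn--Minkowski inequality therefore gives $\Omega(a,a';r)\le\Omega(\bar a,\bar a;r)$.

Let $\kappa(g)$ equal $\sqrt g$, $1$ and $\sqrt{2/(1+g^2)}$ for $d=1,2,3$ respectively. For $g,g'>0$ and $\bar g=(g+g')/2$, we claim that
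\begin{equation}\label{eq:kappa}
\bar g^{\,2-d}\ge\kappa(g)\kappa(g'),\qquad \kappa(g)g^d\ge1+\tfrac{d+2}2(g-1).
\end{equation}
For $d\le2$ these follow from the arithmetic--geometric mean inequality and convexity. For $d=3$, the first is $(1+g^2)(1+g'^2)\ge(g+g')^2$. The second is trivial for $g\le3/5$, and for $g>3/5$ it follows from
\[
8g^6-(5g-3)^2(1+g^2)=(g-1)^2(8g^4+16g^3-g^2+12g-9)\ge0 .
\]
Rescaling \eqref{eq:hat} now yields
\[
(\bar g-r)_+^2=\bar g^{\,2-d}\int\Omega(t\bar g,t\bar g;r)\,\mu_d(dt)\ge\kappa(g)\kappa(g')\int\Omega(tg,tg';r)\,\mu_d(dt).
\]

Define $\varphi_t(y)=\E\bigl[\kappa(G)\sum_\gamma\mathbf 1\{\norm{y-X-\gamma}<tG/2\}\bigr]$ on $\Tor$. By the second part of \eqref{eq:kappa},
\[
\int_\Tor\varphi_t=V_d(t/2)^d\,\E[\kappa(G)G^d]\ge V_d(t/2)^d .
\]
By independence,
\[
\int_\Tor\varphi_t^2=\E\Bigl[\kappa(G)\kappa(G')\sum_\gamma\Omega(tG,tG';\norm{X-X'+\gamma})\Bigr].
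\]
Hence the left side of \eqref{eq:pack} is at least
\[
\frac1{c_d}\int\Bigl(v_\Gamma\int_\Tor\varphi_t^2\Bigr)\mu_d(dt)\ge\frac1{c_d}\int\Bigl(\int_\Tor\varphi_t\Bigr)^2\mu_d(dt)\ge1,
\]
by the Cauchy--Schwarz inequality and \eqref{eq:hat}.
\end{proof}

\begin{lemma}\label{lem:nested}
If $d\le3$, every background satisfies the hypothesis of Lemma~\ref{lem:convert} with $\lambda=\frac{d+1}{d+2}$ and $p=\frac1{d+2}$.
\end{lemma}
\begin{proof}
For each $\theta>F^\star+\lambda$, the designs with $\avg{\theta-\lambda-F}n\le p$ form a weakly compact set. Certification and nestedness are closed conditions. By Tychonoff's theorem, it suffices to treat finitely many levels $F^\star+\lambda<t_1<\dots<t_r$.

Let $m=(m_1,\dots,m_r)$ range over tuples of designs whose densities sum to $1$, and put $n_j=\sum_{i\ge j}m_i$. For probability measures $\pi$ on $\Tor\times[r]$ and $\nu$ on $[r]$, define
\[
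\Psi(m;\pi,\nu)=p\int I_{n_j}(z,t_j)\,\pi(dz,dj)-\sum_j\nu_j\avg{t_j-\lambda-F}{n_j}.
\]
We claim that for each $(\pi,\nu)$, some $m$ has $\Psi\ge0$.

Let $\pi_j$ be the mass of $\pi$ at index $j$. Put $P_i=\sum_{j\le i}\pi_j$ and $P'_i=\sum_{j\le i}\nu_j$. Let $k$ be the first index with $P_k>0$ and $P_k\ge P'_k$; it exists because $P_r=P'_r=1$. For $0\le i<k$ we have $P_i\le P'_i$, and so $P_k-P_i\ge P'_k-P'_i$. The sequence $t_j-\lambda-F(x)$ is positive and increasing in $j$, so summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j\le k}\nu_j(t_j-\lambda-F(x))\le\sum_{j\le k}\pi_j(t_j-\lambda-F(x))\qquad\text{for all }x .
\end{equation}
Let $(X,\Theta)$ and $(X',\Theta')$ be independent copies of $(z,t_j)$ under $\pi(\cdot\mid j\le k)$. Put $G=\Theta-F(X)$ and $G'=\Theta'-F(X')$. Define $m_k$ by $\avg\varphi{m_k}=\E\varphi(X)$, and let the other $m_i$ vanish.

By \eqref{eq:abel}, the sum subtracted in $\Psi$ is at most $P_k(\E G-\lambda)$. The first term of $\Psi$ equals
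\[
pP_k\frac{v_\Gamma}{c_d}\,\E\sum_\gamma\bigl(\Theta'-F(X)-\norm{X-X'+\gamma}\bigr)_+^2 .
\]
By symmetry, it is unchanged when $\Theta'-F(X)$ is replaced by $\Theta-F(X')$. The average of these two quantities is $(G+G')/2$. Convexity of $y\mapsto y_+^2$ and Lemma~\ref{lem:pack} give
\[
\Psi\ge P_k\bigl[p(\E G)^{d+2}-\E G+\lambda\bigr]\ge0,
\]
where the last step uses $y^{d+2}\ge1+(d+2)(y-1)$. This proves the claim.

The function $\Psi$ is affine and weakly continuous in $m$ and in $(\pi,\nu)$, and both range over compact convex sets. By the minimax theorem \citep{sion}, a single $m$ has $\Psi\ge0$ for all $(\pi,\nu)$. That is,
\[
p\min_{j,z}I_{n_j}(z,t_j)\ge\max_j\avg{t_j-\lambda-F}{n_j}>0 .
\]
Multiplying $m$ by the constant that makes this maximum equal to $p$ gives the required designs.
\end{proof}

Lemmas~\ref{lem:convert} and~\ref{lem:nested} give $w_d\le1$ for $d\le3$. Since $\Phi(0)=1$, equality holds.

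\subsection{Proof of Theorem~\ref{thm:geom} for $d\ge4$}

Let $H(t)=c_d^{-1}\int(1-\norm x)_+^2e^{itx_1}dx$. This function is real and analytic, with $H(0)=1$. For $g>0$,
\begin{equation}\label{eq:scale}
\frac1{c_d}\int(g-\norm x)_+^2e^{i\omega\cdot x}dx=g^{d+2}H(g\norm\omega).
\end{equation}

\begin{lemma}\label{lem:zero}
If $d\ge4$, there is $t_0>0$ with $H(t_0)=0$ and $H'(t_0)\ne0$.
\end{lemma}
\begin{proof}
For $a\in\{1,2\}$, let $\psi_a(x)=(1-\norm x)_+^a$, with radial Fourier transform $\widehat\psi_a$. Write $(1-r)^a=(1-r^2)^a(1+r)^{-a}$ and expand the last factor in powers of $1-r^2$. This gives
\[
\psi_a(x)=\sum_{k=a}^{d+2}b_k(1-\norm x^2)_+^k-a\norm x\chi(x)+\varrho(x),\qquad b_a=2^{-a},
\]
where $\chi$ is a smooth radial cutoff equal to $1$ near the origin, and $\varrho\in C^{d+2}$ has compact support. The last two terms have Fourier transforms of order $O(t^{-d-1})$.

The transform of $(1-\norm x^2)_+^k$ is $2^kk!(2\pi)^{d/2}t^{-d/2-k}J_{d/2+k}(t)$, and the Bessel function satisfies $J_\nu(t)=\sqrt{2/(\pi t)}\cos(t-\nu\pi/2-\pi/4)+O(t^{-3/2})$ \citep[Chapter~IV]{stein}. For $d\ge4$ we have $(d+1)/2+2<d+1$. Hence, with constants $B_a>0$,
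\[
\widehat\psi_a(t)=B_at^{-(d+1)/2-a}\Bigl[\cos\Bigl(t-\frac{(d+1)\pi}4-\frac{a\pi}2\Bigr)+o(1)\Bigr].
\]
So $\widehat\psi_2=c_dH$ has arbitrarily large zeros. The two phases differ by $\pi/2$, so $\widehat\psi_1(t_0)\ne0$ at every sufficiently large zero $t_0$. Differentiating \eqref{eq:scale} at $g=1$ gives $2\widehat\psi_1(t_0)=c_dt_0H'(t_0)$.
\end{proof}

Choose linearly independent $\xi_1,\xi_2\in\R^d$ of length $t_0$ such that
\begin{equation}\label{eq:generic}
H(\norm{j\xi_1+k\xi_2})\ne0\qquad\text{for all integers }j,k\text{ with }jk\ne0 .
\end{equation}
Since $H$ has countably many zeros, this excludes only countably many angles between $\xi_1$ and $\xi_2$. Let $\Gamma$ be a full-rank lattice of common periods of $e^{i\xi_1\cdot x}$ and $e^{i\xi_2\cdot x}$. Put $\phi(x)=\cos\xi_1\!\cdot x+\cos\xi_2\!\cdot x$. For small $\alpha>0$, the function $-\alpha\phi$ is a background.

Suppose that $\Phi(-\alpha\phi)\le1$ for all small $\alpha$. Take a schedule of cost at most $1+\alpha^2$. Write its final design as $\avg\varphi n=\rho\,\E\varphi(X)$, where $\rho\ge1$ and $X$ is a random point of $\Tor$. Put $G=\uth+\alpha\phi(X)>0$ and $\bar g=\E G$. Then $\rho\bar g\le1+\alpha^2$ and $|G-\bar g|\le4\alpha$. By \eqref{eq:scale}, the Fourier coefficients of $I=I_n(\cdot,\uth)$ are
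\begin{equation}\label{eq:fourier}
\widehat I(\omega):=\frac1{v_\Gamma}\int_\Tor I(z)e^{i\omega\cdot z}dz=\rho\,\E\bigl[G^{d+2}H(G\norm\omega)e^{i\omega\cdot X}\bigr].
\end{equation}

\emph{The certificate is nearly constant.}
Since $I\ge1$,
\[
1\le\widehat I(0)=\rho\,\E G^{d+2}\le(1+\alpha^2)(\bar g+4\alpha)^{d+1}.
\]
Thus $\bar g\to1$ and $\rho\to1$ as $\alpha\to0$. Taylor's formula gives $\E G^{d+2}=\bar g^{d+2}+O(\alpha^2)$, so $1\le\widehat I(0)\le(1+\alpha^2)\bar g^{d+1}+O(\alpha^2)$. Together with $\bar g\le1+\alpha^2$, this shows that $\bar g$ and $\widehat I(0)$ both equal $1+O(\alpha^2)$. Because $I-1\ge0$, we obtain
\[
|\widehat I(\omega)|\le\widehat I(0)-1=O(\alpha^2)\quad(\omega\ne0),\qquad G=1+\alpha(\phi(X)-\E\phi(X))+O(\alpha^2).
\]

\emph{Consequences for the design.}
Expand \eqref{eq:fourier} at $\omega=\xi_1$ and $\omega=\xi_2$. By Lemma~\ref{lem:zero},
\[
\E[(\phi(X)-\E\phi(X))e^{i\xi_k\cdot X}]=O(\alpha)\qquad(k=1,2).
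\]
Adding the real parts gives $\operatorname{Var}\phi(X)=O(\alpha)$. For fixed $j,k$ with $jk\ne0$, \eqref{eq:generic} and \eqref{eq:fourier} give $\E e^{i(j\xi_1+k\xi_2)\cdot X}=O(\alpha)$.

Take a weak limit of the laws of $X$ along a sequence $\alpha\to0$, and let $e(j,k)=\E e^{i(j\xi_1+k\xi_2)\cdot X}$ under the limit. Then $e(j,k)=0$ whenever $jk\ne0$, and $\phi(X)$ equals a constant $c$ almost surely. The latter implies
\[
e(j+1,k)+e(j-1,k)+e(j,k+1)+e(j,k-1)=2c\,e(j,k).
\]
At $(1,1)$ this reads $e(0,1)+e(1,0)=0$, whose real part says $c=0$. At $(2,1)$ it gives $e(2,0)=0$. At $(1,0)$ it then gives $e(0,0)=0$, although $e(0,0)=1$.

Hence $\Phi(-\alpha\phi)>1$ for some $\alpha$, which completes the proof of Theorem~\ref{thm:geom}.\qed

\section{Proofs for the Noisy Analysis}\label{app:noisy}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Setup and notation.}
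The policy sees the mean function $F(y)=(1-\zeta)f(y/N)/\eps_T$ on $D$, which is $(1-\zeta)$-Lipschitz. The rescaled noise $e_t$ is conditionally sub-Gaussian with parameter $s_0=(1-\zeta)s$.
Let $a^\star$ maximize $F$ over $\mathcal G$. Put $\mu=F(a^\star)\ge\max F-\zeta$ and $\Delta_a=\mu-F(a)\le N\sqrt d$. Until the last step, regret is measured against $\mu$ in these units.

All $o(\cdot)$ terms are deterministic and uniform over $f$ and the noise. We take $T$ sufficiently large throughout. Since $N^d\le K\le(\sqrt d/\zeta)^dN^d$, \eqref{eq:units} gives
\begin{equation}\label{eq:sizes}
AM\ge2s^2\ell,\qquad KA'\le MT/2,\qquad T/K\asymp\tau\asymp N^2\ell,\qquad s\asymp N .
\end{equation}
In particular, any $O(K)$ queries have total regret $o(T)$. Also, $k_{\rm s}$ and $k_{\rm p}$ are of order $T/K$, and the first two stages end before round $T$.

We consider at most $J+2$ \emph{samples}: the first $k_{\rm s}$ screening queries at each point, the fitting queries, and, for each $j$, the design queries up to level $j$. Within a sample, $k(x)$ denotes the intended number of queries at $x$. It is known before the sample begins. We write $W_x$ for the sum of the noise over those queries that are actually made.

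\begin{lemma}\label{lem:good}
With probability $1-o(\delta)$, all of the following hold.
\begin{enumerate}
\item[(a)] The total noise over the screening rounds is $o(T)$ in absolute value, and so is the total noise over the test rounds. Moreover, $K\max_t|e_t|=o(T)$.
\item[(b)] For every $k$, the first $k$ screening noises at $a^\star$ sum to more than $-A/2-kM$. In every test of $a^\star$, the first $k$ noises sum to more than $-A'-k\zeta$.
\item[(c)] In every sample, $\sum_xW_x^2/k(x)=o(T)$.
\item[(d)] In every design sample, $\sum_{x\sim a^\star}W_x^2/k_j(x)<(1-\zeta)c_d\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For predictable $\lambda_t$, the process $\exp\sum_{i\le t}(\lambda_ie_i-\lambda_i^2s_0^2/2)$ is a supermartingale.

(a) By the Chernoff bound, outside probability $6\delta^2$ both sums are at most $2s\sqrt{T\ell}$ in absolute value, and $\max_t|e_t|\le s\sqrt{2\log T+4\ell}$. Now use \eqref{eq:sizes}.

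(b) Let $x,y>0$. Ville's inequality with $\lambda=-2y/s^2$ shows that the sum of the first $k$ predictably selected noises is at most $-x-ky$ for some $k$ with probability at most $e^{-2xy/s^2}$. This is at most $\delta^2$ in each of the at most $J+1$ cases.

(c), (d) Condition on the start of a sample, and let $E$ be a set of points with $k(x)\ge1$. For $z\in\R^E$, the supermartingale gives
\[
\E\exp\Bigl(\sum_{x\in E}\frac{z_xW_x}{s_0\sqrt{k(x)}}\Bigr)\le e^{\norm z^2/2}.
\]
Integrate over $z\sim N(0,\rho\,\mathrm{Id})$ with $0<\rho<1$, and apply Markov's inequality:
\[
\Prob\Bigl(\sum_{x\in E}\frac{W_x^2}{k(x)}\ge2s_0^2y\Bigr)\le(1-\rho)^{-|E|/2}e^{-\rho y}.
\]
For (c), take $\rho=1/2$ and $y=2K+4\ell$. The probability is at most $\delta^2$, and $s^2y=o(T)$ because $\ell$ and $K$ both diverge.
For (d), take $\rho=1-\zeta/2$ and $y=\ell/(1-\zeta)$. Then $2s_0^2y=(1-\zeta)c_d\tau$ and $|E|\le C_1$, so the probability is $O(\delta^{(1-\zeta/2)/(1-\zeta)})=o(\delta)$.
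\end{proof}

The rest of the argument is deterministic on this event.

\begin{lemma}\label{lem:screen}
The first two stages have regret at most $3\zeta T+o(T)$. Moreover,
\[
\mu-M\le u\le\mu+2M,\qquad a^\star\in S,\qquad \sum_{S^+}|\hF-F|=o(K),\qquad |S\setminus S^\circ|\le C_1q+o(K).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good}(b), whenever $a^\star$ has had at least $k$ screening queries,
\begin{equation}\label{eq:valid}
\Sigma_{a^\star,k}+A\ge k(\mu-M)+A/2 .
\end{equation}
Hence $u\ge\mu-M$. Let $t_a\ge1$ be the number of screening queries at $a$. Indices never increase, and a point is queried only when its index is the largest. Therefore
\begin{equation}\label{eq:index}
\Sigma_{a,k}+A\ge ku\qquad(0\le k<t_a).
\end{equation}
Sum \eqref{eq:index} over $a$ with $k=t_a-1$, and use Lemma~\ref{lem:good}(a). The screening regret $\mathcal R_1\ge0$ then satisfies
\[
\mathcal R_1+(T_1-K)(u-\mu)\le KA+o(T)=\zeta T+o(T).
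\]
Thus $\mathcal R_1\le2\zeta T+o(T)$ and $u\le\mu+2M$.

The final index of $a^\star$ is at most $u$, so $\Sigma_{a^\star,k}+A\le k(\mu+2M)$ for some $k\le t_{a^\star}$. By \eqref{eq:valid}, $k\ge A/(6M)>k_{\rm s}$. Hence $a^\star\in S$.

By Lemma~\ref{lem:good}(c) and the Cauchy--Schwarz inequality, $\sum_x|W_x|/k(x)=o(K)$ in both the screening sample and the fitting sample.
For $a\in S$, \eqref{eq:index} with $k=k_{\rm s}$ gives $\Delta_a\le9M+|W_a|/k_{\rm s}$. So $\sum_S(\Delta_a-9M)_+=o(K)$.
Each $x\in S^+$ has a neighbor $a\in S$, for which $\Delta_x\le\Delta_a+J+1$, and each $a$ serves at most $C_1$ points. The fitting regret is therefore at most
\[
k_{\rm p}\bigl[(9M+J+1)K+o(K)\bigr]=\zeta T+o(T).
\]
The function $F$ is a candidate in the fit, so the triangle inequality gives $\sum_{S^+}|\hF-F|\le2\sum_x|W_x|/k_{\rm p}=o(K)$.

Finally, all but $o(K)$ points of $S$ have $\Delta_a\le10M$ and $|\hF(a)-F(a)|\le M$. These points satisfy $\hF(a)\ge u-13M$. Only $o(K)$ grid points are within $J$ of the boundary, and at most $C_1q$ have a neighbor in $\mathcal B$.
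\end{proof}

If $S^\circ\ne\emptyset$, then $|\mathcal B|=q\asymp K$ and $b\ge u-13M\ge\theta_J$. In that case, Lemma~\ref{lem:screen} also gives
\begin{equation}\label{eq:top}
\mu\ge\frac1q\sum_{x\in\mathcal B}F(x)\ge b-o(1).
\end{equation}

\begin{lemma}\label{lem:plan}
If $S^\circ\ne\emptyset$, there is a plan of value at most $(w_d+\zeta)N^d$.
\end{lemma}
\begin{proof}
Extend $\hF$ to $D$ by $y\mapsto\min_{x\in S^+}\{\hF(x)+(1-\zeta)\norm{y-x}\}$. Let $\varpi:\R^d\to D$ replace each coordinate by its distance to $2N\mathbb Z$. Then $\bar F=\min\{\hF,b\}\circ\varpi$ is a $(1-\zeta)$-Lipschitz background with lattice $2N\mathbb Z^d$ and maximum $b$.

Take a schedule for $\bar F$ of cost at most $w_d+\zeta<2$. Its final design has density at least $1$, so $b<\uth\le b+2$. By \eqref{eq:top} and $\theta_1\ge\mu+3M-\zeta$, we get $\theta_J<\uth\le\theta_1$.
Let $j_0$ be the last index with $\theta_{j_0}\ge\uth$. Put $\theta'_j=\theta_j$ for $j<j_0$ and $\theta'_{j_0}=\uth$, so that $\theta_j-\zeta<\theta'_j\le\theta_j$.

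Restrict $n_{\theta'_j}$ to $[-N,N)^d$, push it forward by $\varpi$, and divide by $2^d$. Call the result $\nu_j$. These measures increase with $j$, and
\begin{equation}\label{eq:nu}
\nu_{j_0}(D)\ge N^d,\qquad\int(\theta'_j-\bar F)\,d\nu_j\le(w_d+\zeta)N^d .
\end{equation}

Let $a\in S^\circ$. We have $\bar F=\hF$ at all neighbors of $a$, and
\[
\theta'_j-\bar F(y)-\norm{y-a}\le17M-\zeta\norm{y-a}.
\]
The positive part of the left side therefore vanishes outside the ball of radius $J$ around $a$, which lies in the interior of $D$. Averaging the certificates at the $2^d$ mirror images of $a$ gives
\[
\int\bigl(\theta'_j-\bar F(y)-\norm{y-a}\bigr)_+^2\,\nu_j(dy)\ge c_d .
\]
Write $\nu_j[x]$ for the mass of the cell with center $x$. Moving each $y$ to the center of its cell gives
\[
\sum_{x\sim a}\nu_j[x]\bigl(\theta_j+2\zeta-\hF(x)-\norm{x-a}\bigr)_+^2\ge c_d .
\]
Put $n_j(x)=\min\{\nu_j[x],c_d/\zeta^2\}$ for $x\in S^+$. If the truncation changes no positive term of this sum, then \eqref{eq:plan} holds. If it changes one, that point alone contributes at least $(c_d/\zeta^2)\zeta^2=c_d$ to \eqref{eq:plan}. So $(n_j)$ is a plan.

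For $y$ in the cell of $x\in S^+$, we have $g_j(x)\le\theta'_j-\bar F(y)$. For every $y\in D$, we have $(\theta_{j_0}-2\zeta-b)_+\le\theta'_{j_0}-\bar F(y)$. The mass of $\nu_{j_0}$ lost by truncation and by restriction to $S^+$ is at least $(N^d-\sum_xn_{j_0}(x))_+$. Hence \eqref{eq:nu} bounds the value \eqref{eq:value}.
\end{proof}

\begin{lemma}\label{lem:descent}
If level $j$ is started, then $\mu\le\theta_j+5\zeta$. Level $J$ is never completed. The total number of tests is at most $\zeta K/M+o(K)$.
\end{lemma}
\begin{proof}
Suppose that level $j$ is completed. The Lipschitz property gives
\[
(\mu-\bar Y_j(x)-\norm{x-a^\star})_+\le|F(x)-\bar Y_j(x)|=|W_x|/k_j(x).
\]
By Lemma~\ref{lem:good}(d), $\mu\le U_j(a^\star)$. Recall that $a^\star\in S$. If $a^\star$ was not tested, then $\mu\le\theta_j+4\zeta$. If it was tested, its test ended, and Lemma~\ref{lem:good}(b) gives $\mu\le\theta_j+\zeta$.
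The first two claims follow, since $\theta_1\ge\mu$ and $\theta_J\le\mu-11M$.

Now consider a level whose design queries are finished. By Lemmas~\ref{lem:good}(c) and~\ref{lem:screen}, all but $o(K)$ points $a\in S^\circ$ satisfy
\[
F(x)\le\hF(x)+\zeta\ \text{ for all }x\sim a,\qquad\sum_{x\sim a}\frac{W_x^2}{k_j(x)}\le\frac{\zeta^2c_d\tau}4 .
\]
For such $a$, \eqref{eq:plan} and the triangle inequality in the weighted Euclidean norm give
\[
\sum_{x\sim a}k_j(x)\bigl(\theta_j+4\zeta-\bar Y_j(x)-\norm{x-a}\bigr)_+^2\ge(1-\zeta/2)^2c_d\tau\ge(1-\zeta)c_d\tau .
\]
So $a$ is not tested. Each of the at most $J$ levels therefore has at most $C_1q+o(K)$ tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the regret of the three remaining kinds of query.

\emph{Tests.} Suppose that a test of $a$ at level $j$ makes $k$ queries, whether or not it ends. It had not ended after $k-1$ queries, so $(k-1)(\theta_j-F(a))$ is at most $A'$ plus the noise of those queries. Also $\Delta_a\le5\zeta+\theta_j-F(a)$. Sum over the tests, using Lemma~\ref{lem:good}(a), Lemma~\ref{lem:descent} and \eqref{eq:sizes}. The regret of the tests is at most $5\zeta$ per query plus $\zeta T/2+o(T)$.

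If $S^\circ=\emptyset$, there are no design queries. Exploitation is not reached either, because level $J$ is never completed. So assume $S^\circ\ne\emptyset$, and let $j$ be the last level started.

\emph{Design queries.} There are at most $\tau n_j(x)+1$ of them at $x$, and
\[
\Delta_x\le7\zeta+g_j(x)+|\hF(x)-F(x)| .
\]
Since $n_j\le c_d/\zeta^2$, Lemma~\ref{lem:screen} bounds their regret by $7\zeta$ per query plus $\tau\sum_xn_j(x)g_j(x)+o(T)$.

\emph{Exploitation.} This stage is reached only if $j=j_0$, and it lasts at most $\tau(N^d-\sum_xn_j(x))_+$ rounds. By \eqref{eq:top}, the average gap over a full cycle is at most $7\zeta+(\theta_j-2\zeta-b)_++o(1)$. An incomplete cycle costs $o(T)$.

By Lemma~\ref{lem:plan}, the last two stages together have regret at most $7\zeta T+\zeta T/2+(w_d+\zeta)T+o(T)$. Add $3\zeta T+o(T)$ for the first two stages and $\zeta T$ for the grid. The regret against $\max F$ is then at most $(w_d+13\zeta)T$. In the original units,
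\[
R_T\le\frac{w_d+13\zeta}{1-\zeta}\,T\eps_T\le(w_d+16\zeta)T\eps_T ,
\]
where we used $w_d<1.04$ and $\zeta\le1/10$. By Lemma~\ref{lem:good}, this holds with probability $1-o(\delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We work in the units \eqref{eq:units}, with queries $y_t=Nx_t$ and Gaussian noise of variance $s^2$. Choose $\zeta\in(0,1/2]$ with
\[
(1+\zeta)(r+3\zeta)+\zeta<\Phi(F).
\]
Choose a constant $\bar\theta\ge F^\star+r+1$ such that $(\theta-\min F)(\theta-F^\star)^{-(d+2)}\le\zeta$ for all $\theta\ge\bar\theta$.
For $\theta\le\bar\theta$, the functions $F$ and $F+h_{z,\theta}=\max\{F,\theta-\norm{\cdot-z}\}$ are $1$-Lipschitz and uniformly bounded. For large $T$ they therefore give members of $\mathrm{Lip}_L$.
Suppose that a policy has rescaled regret at most $rT$ with probability at least $1-\delta$ on each of them. Let $\Prob_0$ be the law of the run under $F$.

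\emph{Step 1: a nested family of designs.}
Cover $[\min F,F^\star]$ by finitely many intervals of length $\zeta$. This gives a constant $c>0$ and, for each $T$, a number $v\le F^\star$ such that the event
\[
E=\Bigl\{v-\zeta\le\frac1T\sum_{t\le T}F(y_t)\le v\Bigr\}
\]
has $\Prob_0(E)\ge c$. Once $\delta<c$, the guarantee under $F$ forces $F^\star-v\le r$. Thus $\uth=v+r+\zeta$ lies in $(F^\star,\bar\theta]$.

For $\theta\in[\uth,\bar\theta]$, let $T_\theta$ be the first $t$ with $\sum_{i\le t}(\theta-F(y_i))\ge(r+2\zeta)T$, or $T$ if there is none. These stopping times are nonincreasing in $\theta$. On $E$ we have $T_{\uth}=T$ and, for large $T$,
\begin{equation}\label{eq:stop}
(r+\zeta)T\le\sum_{t\le T_\theta}(\theta-F(y_t))\le(r+3\zeta)T .
\end{equation}
Define designs $m_\theta$ by
\[
\avg\varphi{m_\theta}=\frac1T\,\E_0\Bigl[\sum_{t\le T_\theta}\varphi(y_t)\Bigm|E\Bigr]\quad(\theta\le\bar\theta),\qquad m_\theta=0\quad(\theta>\bar\theta),
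\]
and put $n_\theta=(1+\zeta)m_\theta+(\max\{\theta,\bar\theta\}-F^\star)^{-(d+2)}dx$.

This family is nested, and $n_{\uth}$ has density at least $1$. It certifies every level $\theta>\bar\theta$. By \eqref{eq:stop}, its cost is less than $\Phi(F)$, so it cannot be a schedule. Hence there are $\theta\le\bar\theta$ and $z$ with $(1+\zeta)I_{m_\theta}(z,\theta)<1$.

\emph{Step 2: a peak about which little is learned.}
Let $\mathcal I_{z'}=(2s^2)^{-1}\sum_{t\le T_\theta}h_{z',\theta}(y_t)^2$. By periodicity and \eqref{eq:units}, the last inequality reads
\[
\sum_{z'\in z+\Gamma}\E_0[\mathcal I_{z'}\mid E]<\frac{\ell N^d}{(1+\zeta)v_\Gamma}.
\]
The cube $D$ contains $(1+o(1))N^d/v_\Gamma$ points of $z+\Gamma$, uniformly in $z$. For large $T$, one of them satisfies $\E_0[\mathcal I_{z'}\mid E]\le(1-\zeta/2)\ell$. Write $h=h_{z',\theta}$ and $\mathcal I=\mathcal I_{z'}$. By Markov's inequality,
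\[
\Prob_0\bigl(E,\ \mathcal I\le(1-\zeta/4)\ell\bigr)\ge c\zeta/4 .
\]

\emph{Step 3: change of measure.}
Let $\Prob_1$ be the law under $F+h$. Let $e_t$ be the rescaled observation minus $F(y_t)$, and put $Z=s^{-2}\sum_{t\le T_\theta}h(y_t)e_t$. On $\mathcal F_{T_\theta}$ we have $d\Prob_1/d\Prob_0=e^{Z-\mathcal I}$. Since $\E_0e^{-aZ-a^2\mathcal I}=1$, the choice $a=\zeta/16$ gives
\[
\Prob_0(Z<-\zeta\ell/8,\ \mathcal I\le\ell)\le e^{-\zeta^2\ell/256}.
\]
Let $E'\in\mathcal F_{T_\theta}$ be the event that $\mathcal I\le(1-\zeta/4)\ell$, that $Z\ge-\zeta\ell/8$, and that the first inequality of \eqref{eq:stop} holds. For large $T$ we have $\Prob_0(E')\ge c\zeta/8$, and so
\[
\Prob_1(E')\ge\frac{c\zeta}8\,e^{-(1-\zeta/8)\ell}>\delta .
\]
On $E'$, the Cauchy--Schwarz inequality gives $\sum_{t\le T_\theta}h(y_t)\le\sqrt{2s^2\ell T}=T\sqrt{c_d/N^d}=o(T)$. The function $F+h$ attains its maximum $\theta$ at $z'\in D$. Its regret on $E'$ is therefore at least $(r+\zeta)T-o(T)>rT$, which contradicts the guarantee under $F+h$.\qed

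\end{document}
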